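# Effect of the local variance on regression estimation under heavy censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether smoothness of the local variance helps to estimate a regression function from right censored data. The lifetime is bounded by a known horizon, and its conditional mean stays away from this horizon. The censoring time is continuous and independent of lifetime and covariate, and the design distribution on the unit cube is arbitrary. For every such censoring law we determine, up to constants, the minimax $L_1$ risk when the regression function and its first conditional central moments lie in Hölder classes. If the censoring survival function vanishes at the horizon like a power $p>2$, a local variance that is smoother than the regression function improves the rate by a power of $n$. It can even restore the rate for uncensored data. For censoring of power type and smoothness indices at most one, we also find the minimax rate for the local variance itself.

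Keywords: local variance, regression, censoring, partitioning estimation, minimum distance estimation, minimax rate of convergence.

AMS Subject classification: 62G08, 62G20, 62N01, 62C20.

## 1 Introduction

Let $(X,Y,C),(X_1,Y_1,C_1),\dots$ be i.i.d., where $X$ is a $d$-dimensional covariate with distribution $\mu$, $Y$ is a lifetime and $C$ is a censoring time. One observes
$$X_i,\qquad T_i=\min\{Y_i,C_i\},\qquad \delta_i=1_{\{Y_i\le C_i\}}\qquad(i=1,\dots,n).$$
Put $F(t)=\mathbf P\{Y\ge t\}$ and $G(t)=\mathbf P\{C>t\}$. The functions of interest are
$$m(x)=\mathbf E\{Y|X=x\},\qquad \sigma^2(x)=\mathbf E\{(Y-m(X))^2|X=x\},$$
with Hölder smoothness $\alpha$ and $\beta$, respectively.

The effect of $m$ on the estimation of $\sigma^2$ has been studied at length for uncensored data. For fixed design see [11], [19] and [3]. For random design see [14] and, for constant variance, [1] and [5]. The censored case was taken up by Ferrario [7]. For $Y\le L$, $G(L)>0$ and $\alpha,\beta\le1$, she gives for a partitioning estimate based on nearest neighbors the $L_1$ rate
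$$(\log n/n)^{1/6}+\max\{n^{-2\alpha/d},\,n^{-\beta/(2\beta+d)}\}.\tag{1}$$
In the opposite direction there seems to be nothing to ask. Without censoring, the variance affects the constant in the risk for $m$, but not the rate [6].

We show that this changes when the condition $G(L)>0$ of [7] is dropped. Let $L=1$, let $C$ be continuous and independent of $(X,Y)$, and let $m$ be bounded away from $1$. Suppose that $G(1-u)\asymp u^p$, and put $p_j=\max\{2,p/j\}$. With no condition on $\sigma^2$, the minimax rate for $m$ is $n^{-1/(p_1+d/\alpha)}$, which serves as our benchmark. If the conditional central moments of orders $2,\dots,k$ have smoothness $\beta$, the rate becomes
$$n^{-1/(p_k+d/\alpha)}+n^{-1/(p_1+d/\max\{\alpha,\beta\})}.\tag{2}$$
For $k\ge2$, this is a gain by a power of $n$ exactly when $p>2$ and $\beta>\alpha$. For example, let $d=2$, $\alpha=1/2$ and $p=4$. A Lipschitz local variance improves the rate from $n^{-1/8}$ to $n^{-1/6}$, which is the optimal rate without censoring.

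The reason lies in the identity
$$1-m(x)=\sqrt{\mathbf E\{(1-Y)^2|X=x\}-\sigma^2(x)}.$$
Lifetimes within $u$ of the horizon are rarely observed. They contribute up to $u$ to the left-hand side, but only $u^2$ to the second moment. So the fine structure of $m$ can be read from the second moment, and the first moment is needed only at the coarser resolution of $\sigma^2$.

Under the same assumptions, with $k=2$, the minimax rate for $\sigma^2$ is
$$\begin{aligned}&n^{-1/(p_2+d/\beta)}+n^{-1/(p_1+d/\alpha)}&&\text{if }\alpha\ge\beta,\\&n^{-1/(p_1+d/\beta)}+n^{-2/(p_1+d/\beta+d/(2\alpha))}&&\text{if }\alpha<\beta\le1.\end{aligned}\tag{3}$$
For $p=0$ this improves (1), and for $p=0$, $d=1$ it agrees with the uncensored rate of [14]. We prove (2) and the first line of (3) in a form valid for every continuous $G$.

The closest earlier idea is the transfer of tail information by Van Keilegom and Akritas [18]. They assume a location-scale model whose error is independent of $X$, together with a covariate region in which censoring is light. Here only finitely many moments are restricted, and censoring may be heavy everywhere. Conditions for root-$n$ behavior of Kaplan–Meier functionals up to the end of follow-up are given in [9], [15] and [16]. For distribution-free censored regression see [10], Chapter 26.

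Section 2 contains the assumptions and Section 3 the tools for unknown $G$. The estimates are constructed in Sections 4 and 5, and their optimality is proved in Section 6.

## 2 Definitions and Assumptions

Put $D=1-Y$ and
$$s_j(x)=\mathbf E\{D^j|X=x\},\qquad v_j(x)=\mathbf E\{(D-s_1(X))^j|X=x\},$$
so that $s_1=1-m$ and $v_2=\sigma^2$. We write $\|\cdot\|$ for the norm of $L_1(\mu)$.

Fix $\Gamma\ge2$ and $0<\kappa\le1/4$. The class $\mathcal H(\gamma)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $\Gamma$, those of highest order being Hölder continuous with exponent $\gamma+1-\lceil\gamma\rceil$ and constant $\Gamma$. For $\Delta\le1$ it has a $\Delta$-net in the supremum norm with logarithmic cardinality at most $c\Delta^{-d/\gamma}$ [12].

We assume throughout:

**(A1)** $C$ is independent of $(X,Y)$, $G$ is continuous, and $G(0)=1$.

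**(A2)** $X\in[0,1]^d$, $Y\in[0,1]$, and $m\le1-\kappa$.

**(A3)** $m$ has a version in $\mathcal H(\alpha)$, and $v_2,\dots,v_k$ have versions in $\mathcal H(\beta)$.

Here $k\ge1$ and $\alpha,\beta>0$. The next condition is used only where it is mentioned.

**(A4)** For some $p\ge0$, the ratio $G(1-u)/u^p$ is bounded away from $0$ and $\infty$ on $(0,1]$.

The case $p=0$ is the positivity condition of [7]. To interpret $p>0$, think of a study that closes at time $1$, and of lifetimes truncated at $1$. Then $m$ is the conditional restricted mean survival time, and $G(1-u)$ is the proportion of patients recruited before time $u$. A recruitment rate growing like $u^{p-1}$ gives (A4). The bound on $m$ in (A2) holds, for instance, if $\sigma^2\ge\kappa$.

For fixed $G$ and $f\in\{m,\sigma^2\}$ let
$$\mathcal R_n(f,k)=\inf_{f_n}\ \sup\ \mathbf E\|f_n-f\|,$$
where the supremum is over all laws of $(X,Y)$ satisfying (A2) and (A3). Positive constants $c,c'$ may change from line to line. They, and the constants in $\asymp$, depend only on $d,k,\alpha,\beta,\Gamma,\kappa$, and on $p$ and the bounds in (A4) when that condition is assumed.

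The cost of censoring for the $j$-th moment at accuracy $\Delta\in(0,1]$ is
$$V_j(\Delta)=\sup_{\Delta^{1/j}\le u\le1}\frac{u^{2j}}{G(1-u)}\in[1,\infty].$$
The function $V_j(\Delta)\Delta^{-2-d/\gamma}$ decreases continuously from $\infty$ to $1$, strictly where it is finite. Let $r_j(\gamma)$ be the unique solution $\Delta$ of
$$V_j(\Delta)=n\Delta^{2+d/\gamma}.\tag{4}$$
Under (A4) one has $V_j(\Delta)\asymp\Delta^{2-p_j}$ and $r_j(\gamma)\asymp n^{-1/(p_j+d/\gamma)}$.

As in [13] and [7], we weight uncensored observations by an estimate of $1/G$. With $R(t)=\#\{i\le n:T_i\ge t\}$ put
$$w_n(t)=\prod_{i\le n:\ \delta_i=0,\ T_i\le t}\Big(1+\frac1{R(T_i)}\Big),\qquad \rho_n(t)=w_n(t)G(t).$$
Thus $1/w_n$ is the Kaplan–Meier estimate of $G$ with one extra individual kept at risk. For an observation independent of $w_n$, put $Z=\delta w_n(T)$. By (A1),
$$\mathbf E\{Z|w_n,X,Y\}=\rho_n(Y),\qquad \mathbf E\{Z^2|w_n,X,Y\}=\rho_n(Y)^2/G(Y),\tag{5}$$
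with $0/0=0$. Note that $D$ is observed whenever $Z\ne0$.

## 3 Censored Minimum Distance Estimation under Unknown Survival Functions

We need three lemmas.

**Lemma 3.1** *For $0\le t\le1$,*
$$\mathbf E\rho_n(t)^4\le c,\qquad \mathbf E(\rho_n(t)-1)^2\le\frac{c}{nF(t)G(t)}.$$

**Proof** We may assume $G(t)>0$. Let $N(s)$ count the censored observations with $T_i\le s$. Then $M(s)=N(s)-\int_0^sR\,d(-\log G)$ is a martingale on $[0,t]$ ([8], Chapter 1). Let $\tau_l$ be the $l$-th largest of the $T_i$, and for $a\ge1$ put
$$U_a=G(t\wedge\tau_l)^a\prod_{i:\ \delta_i=0,\ T_i\le t\wedge\tau_l}\Big(1+\frac a{R(T_i)}\Big).$$
As a process in $t$, this is the stochastic exponential of $a\int_0^{t\wedge\tau_l}dM/R$. It is bounded, so $\mathbf EU_a=1$. Moreover $U_1=\rho_n(t\wedge\tau_l)$.

Since $G$ is continuous, the numbers $R(T_i)$ in the product are almost surely distinct integers, all at least $l$. From $(1+y)^a\le(1+ay)e^{a^2y^2/2}$ and $\sum_{i\ge l}i^{-2}\le2/l$ we obtain
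$$\mathbf E\rho_n(t\wedge\tau_l)^a\le e^{a^2/l}.$$
As $w_n$ is constant after $\tau_1$, we have $\rho_n(t)\le\rho_n(t\wedge\tau_1)$. The first assertion follows with $l=1$, $a=4$.

For the second we may assume $y:=nF(t)G(t)>2$. With $l=\lceil y/2\rceil$ and $a=2$,
$$\mathbf E(\rho_n(t\wedge\tau_l)-1)^2\le e^{4/l}-1\le c/y.$$
The variable $R(t)$ is binomial with mean $y$, so $\mathbf P\{\tau_l<t\}=\mathbf P\{R(t)<y/2\}\le e^{-y/8}$. By the Cauchy–Schwarz inequality and the first assertion, this event contributes at most $ce^{-y/16}\le c'/y$. ∎

In particular, if $(1-t)^j\ge\Delta$, then
$$(1-t)^j\big(\mathbf E(\rho_n(t)-1)^2\big)^{1/2}\le c\sqrt{\frac{V_j(\Delta)}{nF(t)}}.\tag{6}$$
We combine this with the following bound for any law $\nu$ on $[0,1]$:
$$\int\nu([t,1])^{-1/2}\,\nu(dt)\le2.\tag{7}$$
It holds because $\nu\{t:\nu([t,1])\le z\}\le z$ for all $z$.

**Lemma 3.2** *Take $2N$ observations, and compute $w_N$ from the first $N$. For measurable $g$ with $|g|\le1$ and every $\Delta\in(0,1]$,*
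$$\mathbf E\Big|\frac1N\sum_{i=N+1}^{2N}Z_iD_i^jg(X_i)-\int s_jg\,d\mu\Big|\le c\Big(\Delta+\sqrt{V_j(\Delta)/N}\Big).$$

**Proof** Assume $V_j(\Delta)<\infty$. By (5) and Lemma 3.1, the event $\{D^j<\Delta\}$ contributes at most $c\Delta$ to the expected absolute value of the average, and at most $\Delta$ to the integral.

Consider the part with $D^j\ge\Delta$, and condition on $w_N$. By (5), its variance is at most $V_j(\Delta)\mathbf E\{\rho_N(Y)^2|w_N\}/N$, which has expectation at most $cV_j(\Delta)/N$. Its bias is at most
$$\mathbf E\{D^j1_{\{D^j\ge\Delta\}}|\rho_N(Y)-1|\ \big|\ w_N\}.$$
By (6) and (7), this has expectation at most $c\sqrt{V_j(\Delta)/N}$. ∎

The next lemma combines the minimum distance method of Yatracos [20] (see also [4]) with the classical median of means.

**Lemma 3.3** *Let $\mathcal F$ be a finite set of at least two measurable functions from $[0,1]^d$ to $[0,1]$. There is an estimate $f_n\in\mathcal F$, depending on neither $G$ nor $\mu$, such that for every $\Delta\in(0,1]$,*
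$$\mathbf E\|f_n-s_j\|\le3\min_{f\in\mathcal F}\|f-s_j\|+c\Big(\Delta+\sqrt{V_j(\Delta)\log|\mathcal F|/n}\Big).$$

**Proof** Let $q$ be the smallest odd integer with $q\ge5$ and $2^q\ge|\mathcal F|^3$. The claim is trivial if $n<2q$. Otherwise form $q$ blocks of $2N$ observations, where $N=\lfloor n/(2q)\rfloor$.

Let $\mathcal S=\{\operatorname{sign}(f-f'):f,f'\in\mathcal F\}$. For $f\in\mathcal F$ and $g\in\mathcal S$ compute in each block, with its own weights $w_N$,
$$\frac1N\sum_{i=N+1}^{2N}\big(Z_iD_i^j-f(X_i)\big)g(X_i),$$
and let $\xi(f,g)$ be the median over the blocks. Choose $f_n$ to minimize $\max_{g\in\mathcal S}|\xi(f,g)|$.

By Lemma 3.2, each block estimates $\int(s_j-f)g\,d\mu$ with mean absolute error at most $e=c(\Delta+\sqrt{V_j(\Delta)/N})$. By Markov's inequality, the median errs by more than $te$ with probability at most $2^qt^{-q/2}$. Hence
$$\Xi=\max_{f,g}\Big|\xi(f,g)-\int(s_j-f)g\,d\mu\Big|$$
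satisfies $\mathbf P\{\Xi>te\}\le(16/t)^{q/2}$, and $\mathbf E\,\Xi\le32e$.

Let $f^*$ be closest to $s_j$ in $\mathcal F$, and put $g=\operatorname{sign}(f_n-f^*)$. Then
$$\|f_n-f^*\|=\int(f_n-f^*)g\,d\mu\le|\xi(f_n,g)|+\Xi+\|f^*-s_j\|.$$
By the choice of $f_n$, we have $|\xi(f_n,g)|\le\|f^*-s_j\|+\Xi$. The triangle inequality completes the proof. ∎

## 4 Censored Regression Estimation via the Local Variance

For $k\ge2$ and $\theta=(\theta_2,\dots,\theta_k)$ define
$$\phi(z,\theta)=z^k+\sum_{i=2}^k\binom ki\theta_iz^{k-i},\qquad \Psi(s,\theta)=\max\big(\{0\}\cup\{z\in[0,1]:\phi(z,\theta)\le s\}\big).$$
With $v=(v_2,\dots,v_k)$ we have $s_k=\phi(s_1,v)$. For $k=2$, $\Psi$ is a truncated version of $\sqrt{s-\theta_2}$. In general it recovers the mean in a stable way.

**Lemma 4.1** *Let a random variable $D\in[0,1]$ have mean $z_0\ge\kappa$, central moments $\theta^0$, and $k$-th moment $s^0$. For all $s$ and $\theta$,*
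$$|\Psi(s,\theta)-z_0|\le c\big(|s-s^0|+\max_i|\theta_i-\theta_i^0|\big).$$

**Proof** Put $e=|s-s^0|+2^k\max_i|\theta_i-\theta_i^0|$ and $a=\kappa^{k-1}$. We have $\phi(z_0+t,\theta^0)=\mathbf E(D+t)^k$ and $\mathbf ED^{k-1}\ge a$. Hence, for $0\le t\le1$,
$$\phi(z_0+t,\theta^0)\ge s^0+at,\qquad \phi(z_0-t,\theta^0)\le s^0-at+2^kt^2.$$
The first inequality gives $\Psi(s,\theta)\le z_0+e/a$.

Now put $t=2e/a$. If $t\le\min\{\kappa,a2^{-k-1}\}$, the second inequality gives $\phi(z_0-t,\theta)\le s$, so $\Psi(s,\theta)\ge z_0-t$. Otherwise $e$ is bounded below by a constant, and the claim is trivial. ∎

We now define the estimates for a given accuracy $\Delta$. Fix $\Delta$-nets $\mathcal N_\alpha$ of $\mathcal H(\alpha)$ and $\mathcal N_\beta$ of $\mathcal H(\beta)$. All candidate functions are truncated to $[0,1]$.

* Let $\hat s_1$ be the estimate of Lemma 3.3 with $j=1$ and candidates $1-f$, $f\in\mathcal N_\alpha$.
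* For $k\ge2$, let $\hat s_k$ be that estimate with $j=k$ and candidates $\phi(1-f,\theta)$, $f\in\mathcal N_\alpha$, $\theta\in\mathcal N_\beta^{k-1}$. It is computed from the first half of the sample.
* For $k\ge2$, let $\tilde s_1$ be that estimate with $j=1$ and candidates $\Psi(\hat s_k(\cdot),\theta(\cdot))$, $\theta\in\mathcal N_\beta^{k-1}$. It is computed from the second half.

Put $m_n=1-\tilde s_1$ if $k\ge2$ and $\alpha<\beta$, and $m_n=1-\hat s_1$ otherwise. The point of the last step is that its number of candidates is governed by $\beta$ alone.

**Theorem 4.2** *Let (A1)–(A3) hold.*

*(a) If $\max\{r_k(\alpha),r_1(\alpha\vee\beta)\}\le\Delta\le1$, then $\mathbf E\|m_n-m\|\le c\Delta$.*

*(b) If $k=2$, $\alpha\ge\beta$ and $\max\{r_2(\beta),r_1(\alpha)\}\le\Delta\le1$, then $\mathbf E\|\hat s_2-\hat s_1^2-\sigma^2\|\le c\Delta$.*

**Proof** By (4), $\Delta\ge r_j(\gamma)$ implies $V_j(\Delta)\Delta^{-d/\gamma}/n\le\Delta^2$. The candidates for $\hat s_k$ approximate $s_k$ within $c\Delta$, and their logarithmic cardinality is at most $c\Delta^{-d/(\alpha\wedge\beta)}$. So Lemma 3.3 gives
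$$\mathbf E\|\hat s_1-s_1\|\le c\Delta\ \text{ if }\Delta\ge r_1(\alpha),\qquad \mathbf E\|\hat s_k-s_k\|\le c\Delta\ \text{ if }\Delta\ge r_k(\alpha\wedge\beta).$$
This proves (b), since $\sigma^2=s_2-s_1^2$. It also proves (a) when $k=1$ or $\alpha\ge\beta$.

Let $k\ge2$ and $\alpha<\beta$. Choose $\theta\in\mathcal N_\beta^{k-1}$ within $\Delta$ of $v$. Lemma 4.1, applied for $\mu$-almost every $x$, yields
$$\|\Psi(\hat s_k,\theta)-s_1\|\le c(\|\hat s_k-s_k\|+\Delta).$$
Apply Lemma 3.3 conditionally on the first half of the sample. We get
$$\mathbf E\|\tilde s_1-s_1\|\le c\Big(\mathbf E\|\hat s_k-s_k\|+\Delta+\sqrt{V_1(\Delta)\Delta^{-d/\beta}/n}\Big)\le c'\Delta.\qquad∎$$

**Remark 4.3** The estimates search through nets and are not meant for computation. They use $G$ only through the choice of $\Delta$, and for $m_n$ this dependence can be removed under (A4). Compute $m_n$ for $\Delta=2^{-i}$, $0\le i\le\log_2n$, and select among the functions $1-m_n$ by Lemma 3.3 on a fresh sample of size $n$. Let $r=\max\{r_k(\alpha),r_1(\alpha\vee\beta)\}\ge n^{-1/2}$. The resulting risk is at most $cr\big(1+(r^{d/(\alpha\vee\beta)}\log\log n)^{1/2}\big)$ for large $n$. This is $O(r)$ under (A4), so $p$ need not be known.

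## 5 Censored Partitioning Estimation of the Local Variance via Close Pairs

In this section $\alpha,\beta\le1$ and (A4) holds. As in [14], we use only neighbors that are sufficiently close. Put
$$\Delta=\max\big\{n^{-1/(p_1+d/\beta)},\ n^{-2/(p_1+d/\beta+d/(2\alpha))}\big\}.$$
Let $h$ and $\epsilon$ be the largest integer powers of $2$ with $h\le\Delta^{1/\beta}$ and $\epsilon\le\min\{h,\Delta^{1/(2\alpha)}\}$. Divide $[0,1]^d$ into coarse cubes $B$ of side $h$. Divide each of them into $J=(h/\epsilon)^d$ fine cubes $A$ of side $\epsilon$.

For convenience we use $2n$ observations, with $n\ge2$. The first $n$ give $w_n$. Among the others, those in the same fine cube are grouped into disjoint pairs in the order of their indices, leaving at most one over. For a pair $(i,l)$ put
$$H_{il}=\tfrac12Z_iD_i^21_{\{D_i\ge\Delta\}}+\tfrac12Z_lD_l^21_{\{D_l\ge\Delta\}}-Z_iZ_lD_iD_l1_{\{D_iD_l\ge\Delta\}}.$$
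In the last term the product is truncated, rather than its factors. This keeps its variance of the same order as that of a single factor. On $B$, let $\sigma_n^2$ be the average of $H_{il}$ over the pairs in $B$, truncated to $[0,1]$, and let it be $0$ if there is no pair.

**Theorem 5.1** *Let (A1)–(A4) hold with $k=2$ and $\alpha,\beta\le1$. Then $\mathbf E\|\sigma_n^2-\sigma^2\|\le c\Delta$. The condition $m\le1-\kappa$ is not needed here.*

**Proof** Put $V=\Delta^{2-p_1}\ge1$, and fix $B$ with $\mu(B)>0$ and $x\in B$. Let $N_A$ be the number of pairs in $A$, and put $N=\sum_{A\subset B}N_A$ and $\lambda=\mathbf EN$.

Condition on the fine cubes into which the observations fall. Given also $w_n$, the $H_{il}$ are independent. By (5), their means are obtained on replacing each $Z_i$ by $\rho_n(Y_i)$.

If $\rho_n$ were identically $1$, the mean for a pair in $A$ would be within $2\Delta$ of
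$$\mathbf{Var}\{Y|X\in A\}=\mathbf E\{\sigma^2(X)|X\in A\}+\mathbf{Var}\{m(X)|X\in A\}.$$
This is within $c(h^\beta+\epsilon^{2\alpha})\le c'\Delta$ of $\sigma^2(x)$.

To account for $\rho_n$, use
$$|\rho_n(s)\rho_n(t)-1|\le|\rho_n(s)-1|\rho_n(t)+|\rho_n(t)-1|,$$
and note that $D_iD_l\ge\Delta$ forces $D_i,D_l\ge\Delta$. By Lemma 3.1 and (6), the resulting change in the mean has expected absolute value at most
$$c\sqrt V\,e_A,\qquad e_A=\mathbf E\{(nF(Y))^{-1/2}|X\in A\}.$$

For $u,u'\le1$ with $uu'\ge\Delta$, (A4) gives
$$\frac{u^2u'^2}{G(1-u)G(1-u')}\le c(uu')^{2-p}\le cV.$$
So by (5) and Lemma 3.1, the second moment of $H_{il}$, averaged over $w_n$, is at most $cV$. On $\{N\ge\lambda/2\}$ the conditional mean absolute error at $x$ is therefore at most
$$c\Big(\Delta+\sqrt{V/\lambda}+\frac{\sqrt V}\lambda\sum_{A\subset B}N_Ae_A\Big).$$

Let $\nu$ be the mixture of the laws of $Y$ given $X\in A$, with weights $\mathbf EN_A/\lambda$. Since $\mathbf EN_A\le n\mu(A)$, we have $nF(t)\ge\lambda\nu([t,1])$. Thus $\sum_Ae_A\mathbf EN_A\le2\sqrt\lambda$ by (7).

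Deleting one observation lowers $N$ by at most $1$, and this happens for at most $2N$ observations. The Efron–Stein inequality ([2], Theorem 3.1) gives $\mathbf{Var}\,N\le2\lambda$. Hence $\mathbf P\{N<\lambda/2\}\le\min\{1,8/\lambda\}\le3/\sqrt\lambda$, and altogether
$$\mathbf E|\sigma_n^2(x)-\sigma^2(x)|\le c\big(\Delta+\sqrt{V/\lambda}\big).$$

With $y=n\mu(A)$ one has $\mathbf EN_A\ge cy^2/(1+y)$. Indeed, use $\mathbf EN_A\ge(y-1)/2$ for $y\ge2$, and the probability of at least two points in $A$ for $y<2$. The function $y^2/(1+y)$ is convex, so Jensen's inequality yields
$$\frac1\lambda\le c\Big(\frac1{n\mu(B)}+\frac J{n^2\mu(B)^2}\Big).$$
Summing over the $h^{-d}$ coarse cubes, we arrive at
$$\mathbf E\|\sigma_n^2-\sigma^2\|\le c\Big(\Delta+\sqrt{\frac V{nh^d}}+\sqrt{\frac V{n^2h^d\epsilon^d}}\Big).$$
The first root is at most $c\Delta$ by the choice of $\Delta$. So is the second if $\epsilon\asymp\Delta^{1/(2\alpha)}$. In the remaining case $\epsilon=h$, the second root is at most a constant times the first, because $nh^d\ge1/c$. ∎

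For $p=0$, the second exponent in $\Delta$ is the harmonic mean of $\beta/(2\beta+d)$ and $2\alpha/d$. So Theorem 5.1 removes the first term of (1), and it improves the second whenever the roughness of $m$ dominates there.

## 6 Optimal Rates of Convergence

Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use Assouad's lemma in the following form ([17], Theorem 2.12). If laws $P_\omega$ are indexed by binary vectors, and $d_H^2\le1$ whenever two indices differ in one coordinate, then every estimate of $\omega$ is wrong, on average over $\omega$, in a fixed positive fraction of the coordinates.

Fix $u\in(0,1]$, and let $U$ be uniform on the grid $\{0,u/k,\dots,u\}$. With $\mathbf e_z$ the point mass at $z$, our basic law for $D$ is
$$P_0=\tfrac12U+\big(\tfrac12-\tfrac u4\big)\mathbf e_1+\tfrac u4\mathbf e_0 .$$
Its mean is $1/2$; call its variance $\sigma_0^2$. Inverting a Vandermonde matrix and rescaling, we find signed measures $\nu_1,\dots,\nu_k$ on the grid with
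$$\int z^l\,\nu_i(dz)=1_{\{l=i\}}\quad(0\le l\le k),\qquad |\nu_i(\{z\})|\le cu^{-i}.$$
Let $Q(P)$ be the law of $(T,\delta)$ when $D$ has law $P$.

**Lemma 6.1** *Let $P$ give mass at least $1/(4k+4)$ to each grid point. If $\max_i|b_i|u^{-i}$ is below a small constant, then $P'=P+\sum_ib_i\nu_i$ is a probability law, and*
$$d_H^2(Q(P),Q(P'))\le c\,G(1-u)\sum_ib_i^2u^{-2i}.$$

**Proof** The first claim follows from the bound on $\nu_i$. For the second, reveal $C$, which can only increase the distance. If $C<1-u$, the observation has the same law under $P$ and $P'$, because they agree on $(u,1]$. The event $C\ge1-u$ has probability $G(1-u)$. On it we use $d_H^2(P,P')\le\chi^2(P',P)\le c\sum_ib_i^2u^{-2i}$. ∎

**Theorem 6.2** *For every $G$ as in (A1), all $n,k\ge1$ and all $\alpha,\beta>0$,*
$$\mathcal R_n(m,k)\asymp r_k(\alpha)+r_1(\alpha\vee\beta).$$
*If $\alpha\ge\beta$, then also*
$$\mathcal R_n(\sigma^2,2)\asymp r_2(\beta)+r_1(\alpha).$$
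*The constants do not depend on $n$ or $G$. Under (A4) these rates are (2) and the first line of (3).*

**Proof** The upper bounds are Theorem 4.2. For the lower bounds we use three families of laws $P_t$, $t\ge0$, each with a pair $(j,\gamma)$.

1. Take $(j,\gamma)=(k,\alpha)$ and
$$P_t=P_0+\sum_{i=1}^k\Big(\int\big((z+t)^i-z^i\big)P_0(dz)\Big)\nu_i.$$
The first $k$ moments are those of $P_0$ shifted by $t$. So the mean is $1/2+t$, and the central moments up to order $k$ do not depend on $t$.
2. Take $(j,\gamma)=(1,\alpha\vee\beta)$ and $P_t=P_0+t\nu_1$. The mean is $1/2+t$, and the central moments up to order $k$ are polynomials in $t$ with bounded coefficients. For $k\ge2$ the variance is $\sigma_0^2-t-t^2$.
3. For $k=2$, take $(j,\gamma)=(2,\beta)$ and $P_t=P_0+t\nu_2$. The mean is $1/2$ and the variance is $\sigma_0^2+t$.

In each case let $\Delta=r_j(\gamma)$, and let $u\in[\Delta^{1/j},1]$ attain the supremum in $V_j(\Delta)$. Only $\nu_1,\dots,\nu_j$ occur, with coefficients of size at most $ct$. For a small constant $\eta$ and $t\le\eta\Delta$, Lemma 6.1 gives
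$$d_H^2(Q(P_0),Q(P_t))\le c\eta^2\Delta^2/V_j(\Delta).$$

Let $\mu$ be uniform, and divide $[0,1]^d$ into cubes $B$ of side $h=1/\lceil\Delta^{-1/\gamma}\rceil$. Let $\chi_B$ be rescaled copies of a fixed nonzero smooth function $0\le\chi\le1$, supported in the interiors of these cubes. Given $X=x$, let $D$ have law $P_{t_\omega(x)}$, where
$$t_\omega=\eta\Delta\sum_B\omega_B\chi_B,\qquad\omega_B\in\{0,1\}.$$
The Hölder norm of order $\gamma$ of $t_\omega$ is at most $c\eta$. Hence (A2) and (A3) hold in all three families if $\eta$ is small.

By (4), changing one $\omega_B$ changes the law of the sample by
$$d_H^2\le c\,nh^d\eta^2\Delta^2/V_j(\Delta)\le c\eta^2\le1.$$
It changes $m$ in families 1 and 2, and $\sigma^2$ in families 2 and 3, by at least $c\eta\Delta h^d$ in $L_1(B)$. Assouad's lemma gives a risk of at least $c\eta\Delta$ in each of these cases. ∎

Thus, under (A4) with $p>2$, the uncensored rate $n^{-\alpha/(2\alpha+d)}$ for $m$ is attainable if and only if
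$$p\le2k\qquad\text{and}\qquad p-2\le d/\alpha-d/\beta .$$

The condition $m\le1-\kappa$ cannot be omitted. Without it one may take $D=t_\omega(X)$ with $\gamma=\alpha$, so that all central moments vanish. Neighboring laws then satisfy $d_H^2\le2nh^dG(1-\Delta)$. Under (A4) this gives the lower bound $cn^{-1/(p+d/\alpha)}$ for every $k$ and $\beta$.

It remains to treat $\sigma^2$ when $m$ is the rougher function. In view of (2), one might expect $p_2$ in place of $p_1$ in the last term of (3). Over arbitrary designs this is not so. Our proof matches moments under a prior that also randomizes the design, an idea used for uncensored data in [1].

**Theorem 6.3** *Let $G$ satisfy (A1) and (A4), and let $\alpha<\beta\le1$. Then*
$$\mathcal R_n(\sigma^2,2)\asymp n^{-1/(p_1+d/\beta)}+n^{-2/(p_1+d/\beta+d/(2\alpha))}.$$

**Proof** The upper bound is Theorem 5.1. The first term of the lower bound comes from family 2 above. It dominates the second unless
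$$\vartheta:=\tfrac12\big(d/(2\alpha)-p_1-d/\beta\big)>0.$$
So assume $\vartheta>0$, let $n$ be large, and let $\Delta$ be the second term. Put $h=\Delta^{1/\beta}$ and $\epsilon=\Delta^{1/(2\alpha)}$, so that $\epsilon/h\to0$. Fix an integer $M\ge2$ with $(M-1)\vartheta>p_1$.

*The design.* In $[0,1/3]^d$ choose of order $h^{-d}$ cubes $B$ of side $h$, at mutual distance at least $h$. In each of them choose $J\asymp(h/\epsilon)^d$ cubes $A$ of side $\epsilon$, at mutual distance at least $\epsilon$. Let $A'=A+(2/3,\dots,2/3)$, and call $A\cup A'$ a site.

Each of the $I\asymp\epsilon^{-d}$ sites has mass $1/I$. A share $W$ of this mass is uniform on $A$, and the rest is uniform on $A'$. The shares will be random, each uniformly distributed on $\{1/(M+1),\dots,M/(M+1)\}$. With $\lambda=n/I$ we have
$$\lambda\asymp\Delta^\vartheta,\qquad J\lambda^2\asymp\Delta^{-p_1}\asymp V_1(\Delta)/\Delta^2.\tag{8}$$

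*The conditional laws.* Take $k=2$, and let $u\ge\Delta$ attain the supremum in $V_1(\Delta)$. Put
$$P(a,b)=P_0+a(\mathbf e_1-\mathbf e_0)+b\nu_1.$$
This has mean $1/2+a+b$ and second moment $\sigma_0^2+1/4+a$. For small constants $\eta,\eta'$ let $a_0=\eta\sqrt\Delta$ and $\tau=\eta'a_0^2$. For $a\in\{0,\pm a_0\}$ and $\omega\in\{0,1\}$ define
$$b_\omega(a)=\sqrt{1/4+a-\omega\tau}-1/2-a.$$
Then $|b_\omega(a)|\le c\eta^2\Delta$, and $P(a,b_\omega(a))$ is a probability law with variance exactly $\sigma_0^2+\omega\tau$.

On $A\subset B$ let $D$ have law $P(a,b_{\omega_B}(a))$, with $a$ depending on the site. On $A'$ let it have law $P_0$. On the support of $\mu$, the Hölder constants of $m$ and $\sigma^2$ are at most $ca_0/\epsilon^\alpha\le c\eta$ and $\tau/h^\beta\le\eta^2$. As $\alpha,\beta\le1$, both functions extend to the cube with the same constants and bounds. So (A2) and (A3) hold.

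*The prior.* The functions $W,\dots,W^M$ are linearly independent on the $M$ values of $W$. Hence there is $g$ with $|g|\le1$ and
$$\mathbf E\{Wg(W)\}\ne0,\qquad\mathbf E\{W^lg(W)\}=0\quad(2\le l\le M).\tag{9}$$
Given the $\omega_B$, draw $(W,a)$ independently for the sites. For a site with $\omega_B=\omega$, let $a$ be symmetric given $W$, with
$$\mathbf P_\omega\{a\ne0|W\}=\tfrac12+\omega\zeta g(W).$$
We choose $\zeta$ so that
$$\mathbf E_1\{Wb_1(a)\}=\mathbf E_0\{Wb_0(a)\}.\tag{10}$$
At $\zeta=0$ the two sides differ by at most $c\tau$. The left-hand side is affine in $\zeta$, with slope
$$\mathbf E\{Wg(W)\}\Big(\tfrac12b_1(a_0)+\tfrac12b_1(-a_0)-b_1(0)\Big).$$
By strict concavity of the square root, the slope has absolute value at least $ca_0^2$. So (10) has a solution with $|\zeta|\le c\eta'\le1/2$, once $\eta'$ is small.

*The distance.* The law of the numbers of observations in the sites does not depend on any parameter. Given these numbers, the sites are independent under the mixture. Given $(W,a)$, one observation from a site has law
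$$\mathcal Q(W,a,b)=W\,U_A\otimes Q(P(a,b))+(1-W)\,U_{A'}\otimes Q(P_0),$$
where $b=b_\omega(a)$ and $U_A$, $U_{A'}$ are the uniform laws. This expression is affine in $(W,Wa,Wb)$. Compare $\omega=0$ and $\omega=1$ for a site with $l$ observations.

If $l\le1$, the two mixtures coincide, by (10) and the symmetry of $a$.

If $2\le l\le M$, first replace $b$ by $0$. The measure $\mathcal Q(W,a,0)^{\otimes l}$ is a linear combination of the monomials $(Wa)^iW^{i'}$ with $i+i'\le l$. Their expectations do not depend on $\omega$. This is clear for $i=0$, follows from symmetry for odd $i$, and follows from (9) for even $i\ge2$. So the two mixtures with $b=0$ coincide. By convexity and subadditivity of $d_H^2$ and by Lemma 6.1, restoring $b$ moves each of them by
$$d_H^2\le cM\,G(1-u)\max b^2/u^2\le c'\eta^4\Delta^2/V_1(\Delta).$$

If $l>M$, we use $d_H^2\le2$.

A site receives at least $l$ observations with probability at most $\lambda^l$. By (8), changing one $\omega_B$ therefore changes the mixture law of the sample by
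$$d_H^2\le cJ\lambda^2\eta^4\Delta^2/V_1(\Delta)+2J\lambda^{M+1}\le c'\eta^4+c'\Delta^{(M-1)\vartheta-p_1}.$$
This is at most $1$ for small $\eta$ and large $n$.

Finally, every $\mu$ in the construction dominates $((M+1)I)^{-1}\sum_AU_A$. The loss is thus at least
$$\frac1{(M+1)I}\sum_B\sum_{A\subset B}\int|f_n-\sigma_0^2-\omega_B\tau|\,dU_A,$$
which depends on the parameters only through the $\omega_B$. Assouad's lemma, applied to the mixtures, gives a risk of at least $c\tau\asymp\Delta$. ∎

The lower bounds of Theorem 6.2 hold with the uniform design, whereas the last construction uses that $\mu$ is unknown. We do not determine the rate for $\sigma^2$ when $\alpha<\beta$ and either $\mu$ is known or $\beta>1$.
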